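# How Many Labels Does a Finite Pool Need? The Price of Vigilance to Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

When an evaluator's errors can drift unseen, each release decision must be paid for with fresh trusted labels. Mondal et al. (2026) bounded this cost, the *price of vigilance*, for independent Bernoulli labels, and asked what it is for finite pools sampled without replacement. We answer that question. For $M$ pools of bounded losses, false-certification level $\delta$ and refusal level $\beta$, the price is $M(1-\beta)n_*$ up to a nonasymptotic error, where $n_*$ solves one explicit scalar equation. At fixed safe and unsafe risks the error is $O(1)$ labels per pool, even when the audit reads a constant fraction of each pool. The lower bound covers every adaptive auditor, and a likelihood-ratio certifier attains it. For independent labels we prove a bound that is strictly larger than the earlier one whenever $M\ge2$ and $\beta>0$, and we match its coefficient of $M$ up to overshoot.

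## 1 Introduction

An auditor holds 2,000 outputs of a new model and must distinguish a failure rate of $0.29$ from one of $0.30$. An LLM judge has scored every output, but its errors may have changed since the last audit. How many outputs must a human read?

Mondal et al. (2026) study this question for $M$ coordinates that yield independent Bernoulli losses, with safe mean $q_0$ and unsafe mean $q_1$. Their main theorem bounds the expected numbers of labels $N_i$ on a safe stream:

$$
\mathbb E_0\sum_{i=1}^M N_i\ \ge\ M\,\frac{\operatorname{kl}(1-\beta\|\delta)}{\operatorname{kl}(q_0\|q_1)}, \tag{1}
$$

where $\operatorname{kl}$ is binary relative entropy. With $\delta=0.05$ and $\beta=0.1$, it asks our auditor for about 9,900 labels from a pool of 2,000. The bound thus fails for finite pools, which are the setting of their experiments. Its proof fails too, because the information in a label grows as the pool empties and a census carries infinite relative entropy. They leave the finite-pool price open.

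This paper makes three contributions.

- **The finite-pool price.** We prove a lower bound for all adaptive auditors (Theorem 1) and a matching upper bound for all losses in $[0,1]$ (Theorem 3). At fixed risks they differ by $O(1)$ labels per pool, provided the audit stops short of a deterministic proof of safety. They agree to first order without that proviso (Corollary 4).
- **Shrinking margins.** The bounds track the margin and the safe risk explicitly, so they also cover narrow margins and rare failures. The relative error in the lower bound cannot be replaced by one of smaller order (Proposition 5).
- **The constant for independent labels.** We strengthen (1) in its own model (Theorem 2). At the levels above, and ignoring overshoot, the earlier lower and upper bounds place the cost between $2.376$ and $2.996$ nats per coordinate. For large $M$ it is $2.601$.

The hypergeometric likelihood-ratio test is classical. What is new is its comparison with every other auditor, at this precision and uniformly in the number of pools.

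## 2 Related work

**Sequential lower bounds.** Inequality (1) follows by change of measure (Wald, 1947; Kaufmann et al., 2016). For independent observations, likelihood-ratio tests are optimal or nearly so (Wald and Wolfowitz, 1948; Lorden, 1977). Zhou et al. (2026) find first-order optimal designs for judge-assisted betting tests. They count draws with replacement, and their lower bound transfers to distinct labels when the pool is large relative to the audit. We allow the two to be comparable.

**Sampling without replacement.** Lai (1979) analyzes sequential hypergeometric tests by weak convergence and proposes a heuristic finite-population correction. Waudby-Smith and Ramdas (2020) and Stark (2023) construct anytime-valid procedures for finite populations. Two recent lower bounds are closest to ours. Anthony and Salehzadeh Nobari (2026) find the label cost up to a constant factor when the safe pool contains no failures. Shekhar and Ramdas (2026) bound the width of fixed-sample confidence intervals, up to constants, through the large-deviation rate of sampling without replacement. Our equation for $n_*$ is a discrete form of that rate. We know of no earlier bound with an additive constant for this problem.

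**Borrowed tools.** Linearizing a statistic at its predicted crossing point comes from nonlinear renewal theory (Lai and Siegmund, 1977). Passing from binary to bounded losses by a chord inequality follows Hoeffding (1963). The absorbing fallback and the two-expert hedge in Section 5 are from Mondal et al. (2026).

## 3 Finite-pool certification and the planned audit

There are $M$ pools of $N$ rows, and each row has a fixed unknown loss in $[0,1]$. Fix integers $0\le K_0<K_1\le N$ and put $d=K_1-K_0$. A pool is *safe* if its total loss is at most $K_0$, and *unsafe* if its total is at least $K_1$. Cheap scores and historical audits are free. Under hidden drift they place no constraint on the losses.

An auditor buys one loss at a time. It may randomize, and it may choose the pool, the row and the stopping time from everything it has seen. Let $N_i$ count its labels in pool $i$, and let $A$ be the event that it certifies every pool. For every table of losses we require

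$$
\Pr(\text{an unsafe pool is certified})\le\delta,\qquad \Pr(A)\ge1-\beta\ \text{ if all pools are safe}, \tag{2}
$$

where $0<\delta<1-\beta\le1$. The *price of vigilance* $V$ is the infimum, over such auditors, of the largest value of $\mathbb E\sum_iN_i$ on all-safe tables.

**Reference laws.** Under $P_0$, the pools are independent uniform arrangements of $K_0$ ones and $N-K_0$ zeros. Under $P_i$, pool $i$ has $K_1$ ones instead.

**Evidence.** After $t$ labels with sum $S_t$ in one pool, put

$$
a_t=K_0-S_t,\qquad r_t=N+1-t,\qquad v_t=r_t-a_t .
$$

Under $P_0$, the unread rows contain $a_t$ ones and $v_t-1$ zeros. For $a\ge0$ define

$$
\Phi(a,v)=\sum_{j=1}^d\log\frac{a+j}{v-j},\qquad Z_t=\Phi(a_t,v_t)-\Phi(a_0,v_0),
$$

with $\Phi=\infty$ when $v\le d$. On binary data, $Z_t$ is the log likelihood ratio of total $K_0$ against total $K_1$.

**The planned audit.** Let $b=\log\{(1-\beta)/\delta\}$, and let $x\in(d/v_0,1)$ solve

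$$
\Phi(xa_0,xv_0)-\Phi(a_0,v_0)=b. \tag{3}
$$

So $x$ is the fraction left unread when a perfectly representative sample reaches evidence $b$. Write $(a_*,v_*,r_*)=x(a_0,v_0,r_0)$ and

$$
n_*=(N+1)(1-x),\qquad m_*=\frac{a_*+d}{r_*},\qquad \ell=\sum_{j=1}^d\frac1{a_*+j},\qquad \eta=\frac{a_*}{d^2}+\frac{\ell}{d}.
$$

Here $n_*$ is the planned number of labels, and $m_*<1$ is essentially the mean loss the unread rows would need for the pool to be unsafe. The quantity $\eta$, which is at most $K_0/d^2+(1+\log d)/d$, will be our relative error.

Since $\Phi(xa_0,xv_0)=\sum_j\operatorname{logit}\frac{K_0+j/x}{N+1}$, the left side of (3) increases from $0$ to $\infty$ as a function of $1/x$, with slope at least $2d^2/(N+1)$. Hence $x$ exists and is unique, and

$$
m_*\le\frac{K_1}{N}+\frac b{2d},\qquad \frac{\partial n_*}{\partial b}\le\frac{(N+1)^2}{2d^2}. \tag{4}
$$

For orientation, put $q_0=K_0/N$ and $q_1=K_1/N$. In large pools $n_*$ tends to $b/\operatorname{kl}(q_0\|q_1)$. For narrow margins, $1/n_*\approx1/N+\operatorname{kl}(q_0\|q_1)/b$, the familiar finite-population correction.

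## 4 How much vigilance is necessary

**Theorem 1 (Price of vigilance in finite pools).** For each $\omega\in(0,1)$ there is a constant $C$, depending only on $\omega$, with the following property. If $b\ge1$ and $m_*\le1-\omega$, then every auditor satisfying (2) has

$$
\mathbb E_0\sum_{i=1}^MN_i\ \ge\ M(1-\beta)(1-C\eta)\,n_*\ -\ C\eta N\,\beta\log\frac1\beta .
$$

*Proof sketch.* The ratio $a_t/v_t$ is a martingale under $P_0$, whichever rows are chosen. A tangent bound on $\Phi$ shows that a successful audit uses $n_*$ labels, up to a multiple of this martingale and a quadratic remainder. The remainder has relative size $O(\eta)$ in expectation. One exponential supermartingale, shared by all pools, limits what the auditor gains by abandoning unlucky runs. Appendix A has the full proof.

The last term vanishes at $\beta=0$ and does not grow with $M$. By (4), the condition on $m_*$ holds with $\omega=(1-q_1)/2$ whenever $b\le(1-q_1)d$. At fixed risks, this allows $\delta$ to be exponentially small in $N$.

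For independent labels the constants can be made explicit. In the model of (1), each query returns a fresh $\mathrm{Ber}(q_0)$ loss under $P_0$. The law $P_i$ changes coordinate $i$ to $\mathrm{Ber}(q_1)$, with $0<q_0<q_1<1$.

**Theorem 2 (Independent labels).** If $P_0(A)\ge1-\beta$ and $P_i(A)\le\delta$ for every $i$, then

$$
\operatorname{kl}(q_0\|q_1)\,\mathbb E_0\sum_iN_i\ \ge\ \operatorname{kl}\Big(1-\beta\,\Big\|\,\frac{\delta^M}{(1-\beta)^{M-1}}\Big)\ \ge\ M(1-\beta)b-\beta\log\frac1\beta .
$$

The middle term is at least $M\operatorname{kl}(1-\beta\|\delta)$, and strictly larger if $M\ge2$ and $\beta>0$. Conversely, some auditor satisfies (2), with means at most $q_0$ safe and means at least $q_1$ unsafe, and makes the left side at most $M(1-\beta)\big(b+\log\frac{1-q_0}{1-q_1}\big)$.

The gain over (1) has a simple source. Summing $M$ separate bounds lets the refusal event carry strong evidence against every coordinate at once. A single event of probability $\beta$ can carry only $\log(1/\beta)$ nats in total.

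## 5 A matching certifier

The certifier has two steps.

1. With probability $\beta$, refuse all pools without buying a label.
2. Otherwise visit the pools in order, reading each in a uniformly random order. If $a_t<0$, refuse this pool and all later ones. If $a_t\ge0$ and either $v_t<d+1$ or $Z_t\ge b$, certify this pool and move to the next.

The condition $v_t<d+1$ says that the total could not reach $K_1$ even if every unread loss were one.

**Theorem 3 (Validity and cost).** The certifier satisfies (2) for all losses in $[0,1]$. Under the hypotheses of Theorem 1, on every all-safe table,

$$
\mathbb E\sum_{i=1}^MN_i\ \le\ M(1-\beta)\Big\{(1+C\eta)\,n_*+C\,\frac{K_1}d\Big\},
$$

where $C$ depends only on $\omega$.

*Proof sketch.* The next value of $e^{Z_t}$ is bounded by a convex decreasing function of the next loss, which gives validity. The function $\Phi$ is convex in suitable logarithmic coordinates, so Jensen's inequality bounds the stopping time. The term $K_1/d$ pays for overshoot.

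**Corollary 4 (The price at fixed risks).** Fix $0<q_0<q_1<1$, and let $K_0=q_0N$ and $K_1=q_1N$.

(i) Uniformly over all $N,M,\delta,\beta$ with $b\ge1$ and $m_*\le1-\omega$,

$$
V=M(1-\beta)\,\{n_*+O_{q_0,q_1,\omega}(1)\}.
$$

(ii) With no condition on $m_*$, $V/\{M(1-\beta)n_*\}\to1$ as $\min(N,b)\to\infty$, uniformly in $M$ and $\beta$.

When the margin shrinks, a sequential audit can beat the planned one by a relative amount $\eta$. The factor $1-C\eta$ in Theorem 1 therefore cannot be replaced by $1-o(\eta)$.

**Proposition 5 (The correction is necessary).** Take $M=1$, $\beta=0$, $K_0=N/2$ and $d=\lfloor\sqrt{bN/2}\rfloor$. As $N\to\infty$ with $b$ fixed, $m_*\to1/2$ and $\eta\to1/(2b)$, and the certifier satisfies

$$
\frac{\mathbb E_0N_1}{n_*}\ \longrightarrow\ 1-\frac{1+\epsilon_b}{2b},\qquad\text{where }\epsilon_b\to0\text{ as }b\to\infty .
$$

**Untrusted history.** Suppose an earlier audit suggests an integer total $K_H<K_0$. Run the tests for $K_H$ and $K_0$ on the same draws, each with threshold $b+\log2$. Certify when either passes, and refuse only when $S_t>K_0$. A union bound preserves (2) for any $K_H$. The cost bound of Theorem 3 applies at the raised threshold, and it applies with $K_H$ in place of $K_0$ on pools whose total is at most $K_H$. By (4), this hedge adds $O(1)$ planned labels per pool at fixed risks.

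## 6 Limitations

We have not optimized $C$, and Theorem 1 is informative only when $\eta$ is small. When $m_*\to1$, we prove only the first-order statement of Corollary 4(ii). The price is a worst case over safe pools, so it does not measure the savings available where an evaluator happens to be accurate. The opening coin lowers expected cost but has little practical appeal. Taking $\beta=0$ removes it.

## 7 Conclusion

At fixed risks, equation (3) gives the price of vigilance in finite pools to within a constant number of labels per pool, unless the audit nearly amounts to a deterministic proof. Adaptive choice of rows and coordination across pools cannot save more than that constant in the worst case. Whether the same precision is possible at each fixed level of evaluator accuracy remains open.

## A Proofs

### A.1 Preliminary estimates

Assume the hypotheses of Theorem 1. The symbol $\lesssim$ hides a constant depending only on $\omega$, and $C$ may change from line to line. Put

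$$
f=1-x,\qquad c_*=v_*-d,\qquad \Lambda=r_*\ell,\qquad g=\sum_{j=1}^d\frac j{a_*+j}.
$$

The hypothesis on $m_*$ says $c_*\ge\omega r_*$. Since $a_*+j\le a_*+d\le r_*$,

$$
\omega r_*\le c_*\le v_*\le r_*,\qquad a_*\ell+g=d\le\Lambda,\qquad g\ge\frac{d^2}{2(a_*+d)}. \tag{5}
$$

Next,

$$
\max\Big\{\frac1g,\frac\ell g\Big\}\le\frac{d\ell}{g^2}\le\frac{4(a_*+d)^2\ell}{d^3}\le16\eta. \tag{6}
$$

The first inequality uses $g\le d\ell$ and $g\le d$. The last is immediate if $a_*\le d$, and follows from $\ell\le d/a_*$ otherwise.

Rearranging (3), and using $a_0\ge a_*$ and $v_*-j\ge\omega(a_*+j)$, gives

$$
b=\sum_j\Big[\log\Big(1+\frac{fj}{x(a_0+j)}\Big)+\log\Big(1+\frac{fj}{v_*-j}\Big)\Big]\le fg\Big(\frac1x+\frac1\omega\Big). \tag{7}
$$

As $b\ge1$, either $f\ge1/2$ or $fg\gtrsim1$. Hence

$$
n_*\gtrsim N\min\{1,1/g\}. \tag{8}
$$

**Reduction to small $\eta$.** Suppose $\eta>\omega/200$. Then Theorem 1 is trivial for $C\ge200/\omega$. Also, one of $a_*/d^2$ and $(1+\log d)/d$ exceeds $\omega/400$. Since $a_*g\le d^2$ and $g\le d$, either case gives $g\lesssim1$. Then $N\lesssim\eta n_*$ by (8), so the cost bound of Theorem 3 is trivial too.

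For both bounds we may therefore assume $\eta\le\omega/200$. By (5) and (6),

$$
d\ge g\ge12/\omega,\qquad c_*\ge12,\qquad \ell\le g/2. \tag{9}
$$

### A.2 Proofs for Section 4

**Proof of Theorem 1.** Averaging (2) over tables gives $P_0(A)\ge1-\beta$ and $P_i(A)\le\delta$. Intersecting $A$ with an independent coin, we may assume $P_0(A)=1-\beta$.

If a uniformly arranged pool has $K$ ones, a specified binary pattern with sum $S$ on $t$ specified rows has probability $\binom{N-t}{K-S}/\binom NK$. The auditor's choice probabilities cancel in a likelihood ratio, and

$$
\binom{r-1}{a+j}\Big/\binom{r-1}{a+j-1}=\frac{v-j}{a+j}.
$$

So on transcripts possible under $P_0$, the likelihood ratio of $P_i$ to $P_0$ is $L_i=e^{-Z}$, evaluated in pool $i$ after $N_i$ labels. Consequently

$$
\mathbb E_0[e^bL_i\mathbf 1_A]\le e^b\delta=P_0(A). \tag{10}
$$

We omit pool and time indices where they are clear.

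*Step 1: a martingale.* Let $\rho=a/v$ and suppose $v\ge2$. Under $P_0$, any unread row is a one with conditional probability $a/(r-1)$. Reading it changes $\rho$ by $-1/v$ in that case, and by $\rho/(v-1)$ otherwise. This increment has mean zero and variance $\rho/\{v(v-1)\}$. Put

$$
\kappa=1+\rho_0=\frac{r_*}{v_*},\qquad H=\frac{1+\rho}\kappa,\qquad h=H-1,\qquad c=v-d,\qquad U=\frac{c_*}c .
$$

Then $1\le\kappa\le1/\omega$, $H\ge\omega$ and $r=\kappa Hv$. While $c>0$, the process $U$ is nondecreasing from $U_0<1$.

*Step 2: a tangent bound.* Suppose $c>0$. Apply $\log y\le y-1$ to each term of $Z-b=\Phi(a,v)-\Phi(a_*,v_*)$:

$$
Z-b\le\sum_j\frac{r_*}{a_*+j}\Big(\frac{r(v_*-j)}{r_*(v-j)}-1\Big)
=\sum_j\frac{r_*}{a_*+j}\Big(h+H\,\frac j{v_*}\,\frac c{c+d-j}\,(U-1)\Big).
$$

The ratio $c/(c+d-j)$ is nondecreasing in $c$, and $U-1$ has the sign of $c_*-c$. Replacing $c$ by $c_*$ in this ratio can therefore only increase the sum. Thus

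$$
b-Z\ \ge\ W:=\gamma H(1-U)-\Lambda h,\qquad\text{where }\ \gamma=\sum_j\frac j{a_*+j}\,\frac{\kappa c_*}{v_*-j}. \tag{11}
$$

By (5), $\omega g\le\gamma\le g/\omega$ and $\gamma\le\Lambda d/v_*\le(1-\omega)\Lambda$.

*Step 3: localization.* Let $\sigma_i$ be the first label count in pool $i$ at which $W\le-1$ or $U\ge2$, with $\sigma_i=\infty$ if the auditor stops earlier. Put $t_i=\min(N_i,\sigma_i)$, and call the first $t_i$ draws in that pool *counted*. Whether a draw is counted is known before its value is seen.

Just before a counted draw, $v-1\ge c>c_*/2$. So after it, $c>0$ by (9), and $r\ge v\gtrsim r_*$. Before it we also have $W>-1$ and $U>0$, which give $(\Lambda-\gamma)h<1+\gamma$. Hence $h\lesssim g/\Lambda$, and by (5),

$$
\rho=\frac{a_*}{v_*}+\kappa h\lesssim\frac{a_*\ell+g}\Lambda=\frac d\Lambda\le1 .
$$

In particular $r\lesssim v$. By Step 1, a counted increment $\Delta h$ has conditional mean zero and satisfies

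$$
|\Delta h|\lesssim\frac1{r_*},\qquad \mathbb E_0[(\Delta h)^2\mid\text{past}]\lesssim\frac d{\Lambda\,r(r-1)}\lesssim\frac d{\Lambda r_*^2}. \tag{12}
$$

Let $h_i$ be the value of $h$ in pool $i$ after $t_i$ labels. Over the counted draws of that pool, $1/\{r(r-1)\}$ telescopes to $t_i/(r_0r_{t_i})$. The horizon is finite, so

$$
\mathbb E_0h_i=0,\qquad \mathbb E_0h_i^2\lesssim\frac d{\Lambda Nr_*}\,\mathbb E_0t_i. \tag{13}
$$

*Step 4: the cost on $A$.* Evaluate all quantities for pool $i$ after $t_i$ labels. Put $w_i=W$ if $N_i<\sigma_i$, and $w_i=-1$ otherwise. In the first case, $w_i>-1$ and $e^{w_i}\le e^bL_i$ by (11). In both cases, therefore, $w_i\le e^bL_i-1$ and $w_i^2\le1+e^bL_i$. By (10),

$$
\mathbb E_0[w_i\mathbf 1_A]\le0,\qquad \mathbb E_0[w_i^2\mathbf 1_A]\le2(1-\beta). \tag{14}
$$

Put $y=(w_i+\Lambda h_i)/(\gamma H)$. We claim that

$$
1/U\le1+y+y^2/U_0. \tag{15}
$$

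If $U\ge2$, this holds because the right side is at least $3/4$. Otherwise $w_i\ge W$, so $U\ge U':=\max(1-y,U_0)$. Now

$$
1/U'=1+(1-U')+(1-U')^2/U',
$$

with $1-U'\le y$, $|1-U'|\le|y|$ and $U'\ge U_0$. This proves (15).

Substitute (15) into $r_0-t_i=r=\kappa H(d+c_*/U)$, and note that $\kappa c_*/U_0=\kappa c_0\le N+1$. With $\theta=\kappa c_*/\gamma$ and $B=r_*+\theta\Lambda$, we obtain on every path

$$
t_i+Bh_i\ \ge\ n_*-\theta w_i-\frac{CN}{g^2}\big(w_i^2+\Lambda^2h_i^2\big).
$$

By (6), (8) and (13),

$$
\frac N{g^2}\lesssim\eta n_*,\qquad \frac{N\Lambda^2}{g^2}\,\mathbb E_0h_i^2\lesssim\frac{d\ell}{g^2}\,\mathbb E_0t_i\lesssim\eta\,\mathbb E_0t_i .
$$

Let $X=\sum_i(t_i+Bh_i)$. Multiply the pathwise inequality by $\mathbf 1_A$, sum over pools and use (14):

$$
\mathbb E_0[X\mathbf 1_A]\ \ge\ M(1-\beta)(1-C\eta)n_*-C\eta\,\mathbb E_0\sum_it_i. \tag{16}
$$

*Step 5: the cost off $A$.* Each counted draw adds $1+\varepsilon$ to $X$, where $\varepsilon=B\Delta h$ has conditional mean zero. Since $\theta\le r_*/\gamma$ and $\gamma\le\Lambda$, we have $B\lesssim r_*\Lambda/g$. By (12),

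$$
|\varepsilon|\lesssim r_*\ell/g,\qquad \mathbb E_0[\varepsilon^2\mid\text{past}]\lesssim r_*d\ell/g^2 .
$$

By (6), both are at most $J:=C\eta r_*$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$
\mathbb E_0[e^{-(1+\varepsilon)/J}\mid\text{past}]\le e^{-1/J}(1+1/J)\le1 .
$$

Hence $\mathbb E_0e^{-X/J}\le1$. Jensen's inequality conditional on $A^c$ yields

$$
\mathbb E_0[X\mathbf 1_{A^c}]\ge-J\beta\log(1/\beta), \tag{17}
$$

with both sides zero if $\beta=0$.

Finally, $\mathbb E_0X=\mathbb E_0\sum_it_i$ by (13). Add (16) and (17), move the last term of (16) to the left, and divide by $1+C\eta$. Since $N_i\ge t_i$ and $r_*\le N+1$, the theorem follows. $\square$

**Proof of Theorem 2.** We may assume that $\mathbb E_0\sum_iN_i<\infty$ and, as above, that $P_0(A)=1-\beta$. Let $L_i$ be the final likelihood ratio of $P_i$ to $P_0$, and put $\Pi=\prod_iL_i$. Each query multiplies this product by a factor of conditional mean one, so $\mathbb E_0\Pi\le1$. Wald's identity gives

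$$
\mathbb E_0[-\log\Pi]=\operatorname{kl}(q_0\|q_1)\,\mathbb E_0\sum_iN_i .
$$

Since $\mathbb E_0[L_i\mid A]\le e^{-b}$ for each $i$, Jensen's inequality gives $y:=\mathbb E_0[-\log\Pi\mid A]\ge Mb$. This proves the lower bound when $\beta=0$.

For $\beta>0$, Jensen's inequality also gives $\mathbb E_0[\Pi\mathbf 1_A]\ge(1-\beta)e^{-y}$. Thus $\mathbb E_0[\Pi\mathbf 1_{A^c}]\le1-(1-\beta)e^{-y}$. Applying it once more on $A^c$,

$$
\mathbb E_0[-\log\Pi]\ \ge\ \psi(y):=(1-\beta)y+\beta\log\frac\beta{1-(1-\beta)e^{-y}}=\operatorname{kl}\big(1-\beta\,\|\,(1-\beta)e^{-y}\big).
$$

On $[0,\infty)$, the function $\psi$ is increasing and strictly convex, with $\psi(0)=0$. So $\psi(y)\ge\psi(Mb)\ge M(1-\beta)b-\beta\log(1/\beta)$. For $M\ge2$, also $\psi(Mb)>M\psi(b)=M\operatorname{kl}(1-\beta\|\delta)$.

For the converse, refuse everything with probability $\beta$. Otherwise visit the coordinates in order. Query each until its log likelihood ratio of $q_0$ against $q_1$ reaches $b$, and then certify it.

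At means at least $q_1$, this likelihood ratio is a nonnegative supermartingale started at one. By Ville's inequality it ever reaches $e^b$ with probability at most $e^{-b}$. The auditor thus passes the first unsafe coordinate with probability at most $(1-\beta)e^{-b}=\delta$. At safe means the drift is positive, so each test ends almost surely. The overshoot is at most $\log\frac{1-q_0}{1-q_1}$, and Wald's identity gives the cost. $\square$

### A.3 Proofs for Section 5

**Proof of Theorem 3.**

*Step 1: validity.* In a safe pool, $a_t\ge0$ always and $v_N\le1$. So the pool is certified if it is visited, and $\Pr(A)=1-\beta$ on all-safe tables.

In an unsafe pool, the $r-1$ unread rows have total at least $a+d$. So $v\ge d+1$ throughout, and the next loss $Y$ has conditional mean at least $m=(a+d)/(r-1)$. We show that $e^{Z_t}$, set to zero once $a_t<0$, is a supermartingale.

Let $a\ge0$. If $v=d+1$, every unread loss is one and the process cannot increase. If $v>d+1$, the next value of $e^\Phi$ is at most $F(Y)$, where

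$$
F(y)=\prod_{j=1}^d\Big(\frac{r-1}{v-1-j+y}-1\Big)_+ .
$$

Each factor is nonnegative, convex and nonincreasing on $[0,1]$, so $F$ is too. Bounding $F$ by its chord,

$$
\mathbb E[F(Y)\mid\text{past}]\le mF(1)+(1-m)F(0)=e^{\Phi(a,v)}\Big\{m\,\frac a{a+d}+(1-m)\frac{v-1}{v-1-d}\Big\}=e^{\Phi(a,v)}.
$$

By Ville's inequality, a visited unsafe pool passes with probability at most $e^{-b}$. Any false certificate requires the first unsafe pool to pass. The error probability is therefore at most $(1-\beta)e^{-b}=\delta$.

*Step 2: a supermartingale in safe pools.* Fix a visited safe pool, and let $T\ge1$ be its number of labels. Put $\alpha=a+1$ and $u=v-1$, so that $\alpha+u=r$. The next loss has conditional mean at most $a/(r-1)$. If $a>0$, the chord bound

$$
\frac1{\alpha-y}\le\frac1\alpha+\frac y{a\alpha}\qquad(0\le y\le1)
$$

shows that $(r-1)/(\alpha-Y)$ has conditional mean at most $r/\alpha$. If $a=0$, then $Y=0$ and the same holds. Thus $u/\alpha=r/\alpha-1$ is a supermartingale. Moreover $u_t\ge d$ for $t<T$, and $u_T\ge d-1$.

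*Step 3: a supporting plane.* Assume (9) from now on. Put $\alpha_*=a_*+1$ and $u_*=v_*-1$. In the coordinates $\xi=\log(\alpha/u)$ and $\zeta=-\log u$,

$$
\Phi=\sum_{j=0}^{d-1}\big[\log(e^\xi+je^\zeta)-\log(1-je^\zeta)\big].
$$

This is convex on the half-plane $u>d-1$. At $(\alpha_*,u_*)$ we have $\partial_\xi\Phi=\alpha_*\ell\le d$ and $\partial_\zeta\Phi\ge g-\ell\ge g/2$. So the ratio $s=\partial_\xi\Phi/\partial_\zeta\Phi$ at that point satisfies

$$
0<s\le2\alpha_*\ell/g,\qquad s+1\le3d/g. \tag{18}
$$

Let $R=(\alpha/u)/(\alpha_*/u_*)$. For $t<T$ we have $\Phi(a_t,v_t)<\Phi(a_*,v_*)$. The supporting plane gives $s\log R_t-\log(u_t/u_*)<0$, that is, $u_t>u_*R_t^s$. Therefore

$$
r_t>G(R_t),\qquad\text{where }\ G(R)=u_*R^s+\alpha_*R^{s+1}. \tag{19}
$$

Each term of $\Phi(a_t,v_t)$ is at least $\log(\alpha_t/u_t)$, and each term of $\Phi(a_*,v_*)$ is at most $\log\{(a_*+d)/c_*\}$. Hence also $r_t/u_t\le r_*/c_*\le1/\omega$ for $t<T$.

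*Step 4: the last draw.* A draw does not increase $\alpha$, and it lowers $u$ by at most one. So $R_T\le R_{T-1}e^{2/u_{T-1}}$. By (9) and (18), $2(s+1)/u_{T-1}\le6/g\le1$. Using (19) and $e^z\le1+2z$ on $[0,1]$,

$$
G(R_T)\le r_{T-1}\Big(1+\frac{4(s+1)}{u_{T-1}}\Big)\le r_T+1+\frac{12d}{\omega g}.
$$

By Step 2, $1/R$ is a positive supermartingale up to time $T$. The function $G$ is convex and decreasing in $1/R$. Jensen's inequality and $e^z\ge1+z$ give

$$
\mathbb E\,G(R_T)\ge G(R_0)\ge r_*+(sr_*+\alpha_*)\log R_0 .
$$

Since $T=r_0-r_T$,

$$
\mathbb E\,T\le n_*+(sr_*+\alpha_*)\log\frac1{R_0}+1+\frac{12d}{\omega g}. \tag{20}
$$

*Step 5: the error terms.* By (5), $d/g\le2K_1/d$. By (18) and $g\le r_*\ell$, we have $sr_*+\alpha_*\le3\alpha_*r_*\ell/g$. The identities $\alpha_*=x\alpha_0+f$ and $xu_0=u_*+f$ give

$$
\log\frac1{R_0}\le\frac f{x\alpha_0}+\frac f{u_*}.
$$

Now $\alpha_*\le\alpha_0$, $\alpha_*/u_*\le1/\omega$ and $r_*f\le r_*f/x=n_*$. The second term of (20) is therefore at most $3(1+1/\omega)n_*\ell/g$, which is $\lesssim\eta n_*$ by (6). Each pool is visited with probability $1-\beta$, and summing over pools completes the proof. $\square$

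**Proof of Corollary 4.** (i) Since $x>d/(N+1)$, both $a_*$ and $d$ are of order $N$. Thus $\eta\le a_*/d^2+1/a_*=O(1/N)$, and $\eta n_*$, $\eta N$ and $K_1/d$ are all bounded. Apply Theorems 1 and 3, together with $\beta\log(1/\beta)\le1-\beta$.

(ii) Fix a small $\omega<1-q_1$. If $m_*\le1-\omega$, then (7) shows that $n_*$ is at least a constant multiple of $b$, and (i) applies.

Otherwise let $b'<b$ be the level at which $m_*=1-\omega$. By (4), $b'\ge1$ for large $N$. The price does not decrease when $\delta$ decreases, so (i) gives $V\ge M(1-\beta)\{n_*(b')-O(1)\}$.

For the upper bound, Step 2 above needs no condition on $m_*$. It gives $r_T\ge(d-1)(1+\alpha_T/u_T)$ and, by Jensen's inequality, $\mathbb E[\alpha_T/u_T]\ge\alpha_0/u_0$. Hence

$$
\mathbb E\,T\le(N+1)\Big(1-\frac{d-1}{N-K_0}\Big).
$$

Because $x=d/\{m_*(N+1)-K_0\}$, this bound, $n_*(b)$ and $n_*(b')$ are each $N\{\frac{1-q_1}{1-q_0}+O(\omega)+o(1)\}$. Letting $\omega\downarrow0$ proves (ii). $\square$

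**Proof of Proposition 5.** Here $2d^2/N\to b$. Expanding the logit at $1/2$, the left side of (3) tends to $b(1/x-1)$ for each fixed $x$. So $x\to1/2$, $m_*\to1/2$ and $\eta\to1/(2b)$.

For a uniformly permuted pool with $N/2$ ones, the process $(\lfloor zN\rfloor-2S_{\lfloor zN\rfloor})/\sqrt N$, $0\le z\le1$, converges weakly to a standard Brownian bridge $B^\circ(z)$ (Billingsley, 1968, Theorem 24.1). The same expansion then gives, on compact subsets of $[0,1)$,

$$
Z_{\lfloor zN\rfloor}\ \Rightarrow\ \frac{bz+\sqrt{2b}\,B^\circ(z)}{1-z}.
$$

In the time scale $bz/(1-z)$, the limit is Brownian motion with drift $1$ and variance rate $2$. Let $\Gamma$ be its first passage time to $b$. This time is finite, and the path exceeds $b$ immediately after it. With probability tending to one, the rule $v_t<d+1$ is inactive on any such compact set. Hence $N_1/N\Rightarrow\Gamma/(b+\Gamma)$, and the means converge by boundedness.

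The inverse Gaussian variable $\Gamma$ has mean $b$ and variance $2b$. Also,

$$
\frac\Gamma{b+\Gamma}=\frac12+\frac{\Gamma-b}{4b}-\frac{(\Gamma-b)^2}{4b(b+\Gamma)} .
$$

As $b\to\infty$, $(\Gamma-b)/\sqrt{2b}$ tends in law to a standard normal. Its second moment equals one, so its square is uniformly integrable. The bounded factor $b/(b+\Gamma)$ tends to $1/2$ in probability. Therefore

$$
\mathbb E\,\frac\Gamma{b+\Gamma}=\frac12-\frac{1+o(1)}{4b}.
$$

Dividing by $\lim n_*/N=1/2$ proves the claim. $\square$
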